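# Measurable multipliers in infinite dimensional programming with nonlinear marginal constraints

Claude

*Autonomous unpublished manuscript*

Borwein and Wolkowicz showed that an almost everywhere positive feasible point yields Lagrange multipliers for finitely many linear constraints. We study convex integral programs of finite value in finitely many nonnegative densities, whose weighted marginals are prescribed along finitely many real analytic submersions with connected fibres. The same qualification yields measurable multipliers for all such programs if and only if the orbits of every subfamily of the maps are countably separated off a null set; see Theorem 4.2. This condition always holds when the submersions are semialgebraic.

*Key words:* Infinite dimensional programming, constraint qualification, marginal constraints, closed range, dual program.

## 1. Introduction

This paper is about the convex program

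$$p=\inf\Big\{f(x)=\int_\Omega\varphi(\omega,x(\omega))\,d\mu:\ E(c_jx\mid\Sigma_j)=b_j\ (j=1,\dots,m),\ x\ge0\Big\}.\tag{P}$$

Here $\mu$ is a probability measure, the $\Sigma_j$ are $\sigma$-fields, the weights $c_j$ are real measurable functions, and $\varphi(\omega,\cdot)$ is convex. The constraints have the formal adjoint

$$A'y=\sum_jc_jy_j,\qquad y_j\ \text{measurable for }\Sigma_j .$$

When the $\Sigma_j$ are trivial, (P) has finitely many scalar constraints and includes the best interpolation problem of [10]. For such constraints Borwein and Wolkowicz [5] replaced Slater's condition by one that amounts to the existence of a feasible $\hat x>0$. They thereby recovered the formula $x^*=(A'y)_+$ for the solution of least norm.

When $\Sigma_j$ is generated by a map $\pi_j$, the constraint prescribes the whole image of the measure $c_jx\mu$ under $\pi_j$. The results of [5] then no longer apply, and the conclusion can fail even if the multipliers are only required to be measurable.

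**Example 1.1.** Let $\Omega=(0,1)\times\mathbb T^2$ with Lebesgue measure, and let $v=(1,\alpha)$ with $\alpha$ irrational. Put $\pi_1(t,\theta)=\theta$ and $\pi_2(t,\theta)=\theta-tv$. Choose a lacunary sequence $n_k\in\mathbb Z^2$ such that $\varepsilon_k=2\pi n_k\cdot v$ satisfies $\sum|\varepsilon_k|<\frac12$. Set $g_k(\theta)=\cos(2\pi n_k\cdot\theta)$ and

$$\hat x(t,\theta)=1+\sum_k\big(g_k(\theta)-g_k(\theta-tv)\big).$$

Then $\hat x\ge\frac12$. It is a uniform limit of sums $y_1\circ\pi_1+y_2\circ\pi_2$, so it has the least $L_2$ norm among the densities with the same two marginals. If it were itself such a sum, we would have

$$y_1(\theta)-y_1(\theta-sv)=\sum_k\big(g_k(\theta)-g_k(\theta-sv)\big)\quad\text{a.e.}$$

for $0<s<1$, and hence for all $s>0$. The left side is bounded in probability, uniformly in $s$. The right side is not: its squared $L_2$ norm $\sum(1-\cos s\varepsilon_k)$ is unbounded, and its $L_2$ and $L_4$ norms are comparable. So there are no measurable multipliers.

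**Example 1.2.** On $\mathbb R^3$ take finitely many maps $\pi_i(s,t,z)=(s-\alpha_i(z),\,t-\beta_i(s,z))$, with $\alpha_i,\beta_i$ polynomials. The constraints prescribe weighted X-rays along families of curves. Typically two of these maps determine no common nonconstant function, although their joint law is singular. Nevertheless a positive feasible point always yields measurable multipliers here (Corollary 5.1).

Our main result identifies the difference between these examples. Let $\pi_1,\dots,\pi_r$ be real analytic submersions with connected fibres on a connected manifold. An *orbit* of a subfamily is the set that can be reached from a point by moving along its fibres. We prove that the qualification of [5] yields measurable multipliers for all programs of finite value exactly when the orbits of each subfamily are, off a null set, the level sets of a Borel function. Here "all programs" allows arbitrary weights and finitely many unknown densities, and the proof of necessity uses this freedom. Integrability of the multipliers is not asserted.

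The central question is whether the range of $A'$ is closed under convergence in measure. For unweighted marginals this was studied by Borwein and Lewis [4] and by Rüschendorf and Thomsen [15], with positive results for measures dominated by a product and counterexamples otherwise. Nutz, Wiesel and Zhao [13] treat the weights that arise from martingale constraints; for several periods they assume that $\mu$ is equivalent to a product measure. Integrable multipliers for a martingale problem are obtained in [12]. For linear maps without weights, closedness in $L_p$ was studied in [14, 3], and Boman [3] showed that it can fail on a smooth convex domain. Related questions on compact abelian groups are treated in [2]. We know of no earlier characterization for nonlinear maps.

Two ideas are borrowed from other subjects. The grading of operators by a semilattice comes from the $N$-body problem [1]. The link between closed spaces of coboundaries and almost invariant sets comes from ergodic theory [16].

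Section 2 gives the definitions. Section 3 proves a closure theorem for abstract $\sigma$-fields. Section 4 derives duality and the characterization, and Section 5 applies them. Section 6 removes the constraint qualification.

## 2. Preliminaries and the constraint qualification

Throughout, $(\Omega,\mu)$ is a standard Borel probability space. Functions and $\sigma$-fields are taken modulo null sets. The integrand $\varphi(\omega,t)$ is measurable in $\omega$, and finite, convex and continuous in $t\ge0$. We set it equal to $+\infty$ for $t<0$, write $\varphi^*$ and $\partial\varphi$ for its conjugate and subdifferential in $t$, and usually omit $\omega$.

Let $X=L_1((1+\sum|c_j|)\mu)$, with nonnegative cone $S$. We put $f(x)=+\infty$ unless $\varphi(x)_+$ is integrable. Let $F$ be the set of feasible $x\in X$ with $f(x)<\infty$. *We always assume that $p$ is finite*, so that $\varphi(x)$ is integrable for $x\in F$. The constraint qualification of [5] is

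$$\overline{\operatorname{cone}}\,(F-S)=X.\tag{CQ}$$

Let $\Omega_+$ be the essential union of the sets $\{x>0\}$, $x\in F$.

**Proposition 2.1.** *Some $\hat x\in F$ is positive a.e. on $\Omega_+$. Moreover,* (CQ) *holds if and only if $\Omega_+=\Omega$.*

**Proof.** Choose $x_n\in F$ whose supports exhaust $\Omega_+$. Take $\hat x=\sum t_nx_n$, where $t_n>0$, $\sum t_n=1$ and $\sum t_n(\|x_n\|_X+\|\varphi(x_n)\|_1)<\infty$. If $\hat x>0$ a.e., every $x\in X$ is the limit of $\min(x,n\hat x)\in n(\hat x-S)$. Conversely, the members of $\overline{\operatorname{cone}}(F-S)$ are nonpositive off $\Omega_+$. □

The dual program is taken over all real valued measurable multipliers:

$$d=\sup_y g(y),\qquad g(y)=\inf_{x\in F}\int\big(x\,A'y-\varphi^*(A'y)\big)\,d\mu .\tag{D}$$

The integrand is at most $\varphi(x)$, so $g$ is well defined and $d\le p$. For bounded $y$ the integral does not depend on $x$, and $g(y)$ is the usual dual value $\sum\int b_jy_j-\int\varphi^*(A'y)$.

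Let $\Lambda$ be a finite partially ordered set in which any two elements $L,M$ have a meet $L\wedge M$. Let $\Sigma_L$, $L\in\Lambda$, be $\sigma$-fields that increase with $L$. Write $E_L$ for the conditional expectation and $E_L(\omega,\cdot)$ for its kernel.

**Definition 2.1.** The family $(\Sigma_L)$ is *smoothing* if for all $L,M$ there is an $n$ with

$$(E_LE_ME_L)^n(\omega,\cdot)\ll E_{L\wedge M}(\omega,\cdot)\quad\text{for a.e. }\omega .$$

This property passes to any probability measure $w\mu$, because the new kernels are equivalent to the old ones restricted to $\{w>0\}$. It also passes to $\Omega\times\{1,\dots,N\}$, with the $\sigma$-fields pulled back from $\Omega$.

We turn to the geometric setting. Let $\mathcal M$ be a connected, second countable, real analytic manifold, and let $\pi_1,\dots,\pi_r$ be analytic submersions on $\mathcal M$ with connected fibres. A *program over* $(\pi_i)$ is a program (P) in which $\Omega=\mathcal M\times\{1,\dots,N\}$, the measure $\mu$ is absolutely continuous with respect to volume, and each $\Sigma_j$ is generated by one of the $\pi_i$. For $\emptyset\ne I\subset\{1,\dots,r\}$, two points lie in the same *$I$-orbit* if they are joined by a finite chain, each step of which stays in a fibre of some $\pi_i$, $i\in I$.

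**Definition 2.2.** The family $(\pi_i)$ is *tame* if for every $I$ there is a real Borel function $\tau_I$, defined on a conull Borel subset of $\mathcal M$, such that $\tau_I(\omega)=\tau_I(\omega')$ exactly when $\omega,\omega'$ lie in the same $I$-orbit.

Let $\Delta_I$ be the distribution spanned by the local analytic vector fields tangent to the fibres of some $\pi_i$, $i\in I$, and their iterated brackets. By the orbit theorem [11, 17], the flows of these fields preserve $\Delta_I$, and the $I$-orbits are connected immersed analytic submanifolds with tangent spaces $\Delta_I$. The orbits of maximal dimension are therefore the leaves of an analytic foliation of an open conull set $\mathcal M_I$. For $i\in I$, this foliation is the pullback of a foliation of $\pi_i(\mathcal M_I)$.

Cover $\mathcal M_I$ by countably many foliation boxes, each relatively compact in a larger box. Let $\Theta$ be the disjoint union of their transversals, so that each $s\in\Theta$ is a plaque. Let $\mu_s$ be normalized Lebesgue measure on $s$, and let $\beta$ be a probability measure on $\Theta$ equivalent to Lebesgue measure. Then $\int\mu_s\,d\beta$ is equivalent to volume.

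Write $sRs'$ if the plaques lie in one orbit. This means that $s'=h(s)$ for one of countably many local analytic diffeomorphisms $h$, the *holonomy maps*. Thus $R$ is a Borel equivalence relation with countable classes, and null sets have null saturations.

Such a relation is called *smooth* if its classes are the level sets of a real Borel function. By Fubini's theorem, $\tau_I$ exists if and only if $R$ is smooth off a null set. We use the following standard facts [8, 9].

- A countable-to-one Borel map is injective on each piece of some countable Borel partition.
- A relation as above is smooth if it has a Borel transversal, or if it is smooth on each member of a countable Borel cover.
- A Borel graph of bounded degree has a finite Borel colouring.

## 3. The closure condition

In this section $(\Sigma_L)$ is smoothing and $\Sigma_j=\Sigma_{\ell(j)}$ with $\ell(j)\in\Lambda$. We call $\ell(j)$ the *level* of $j$. We first obtain closed range in $L_2$ after deleting a set of small measure. We then deduce closed range in measure on all of $\Omega$. Norms are $L_2$ norms.

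An operator $T$ is *dominated* by a positive operator $E$ if $|Tu|\le CE|u|$ for some $C$ and all $u$. Domination passes to adjoints and products. If $E$ is an integral operator, then so is $T$, and the kernels satisfy the same inequality.

Let $\mathcal K_L$ be the norm closure of the operators dominated by $E_L$. It is a $C^*$-algebra whose members commute with multiplication by bounded $\Sigma_L$-measurable functions. A matrix of operators is said to belong to $\mathcal K_L$ if its entries do. By the Cauchy–Schwarz inequality, every $T\in\mathcal K_L$ satisfies

$$\sup\{\|T1_Y\|+\|1_YT\|:\ E_L1_Y\le\eta\}\to0\quad\text{as }\eta\to0.\tag{3.1}$$

Disintegration over $\Sigma_L$ writes $L_2$ as a direct integral of *$L$-fibres*. Operators commuting with the multiplications just mentioned act fibre by fibre, with the same norm bounds [7]. An operator dominated by $E_L$ has uniformly bounded Hilbert–Schmidt norm on the fibres. Hence the members of $\mathcal K_L$ are compact on almost every fibre.

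Call $\Omega$ *uniform* if the $c_j$ are bounded and, for all $L,M$, every operator dominated by $E_LE_M$ lies in $\mathcal K_{L\wedge M}$. In that case

$$\mathcal K_L\mathcal K_M\subset\mathcal K_{L\wedge M}.$$

The closure $\mathcal A_H$ of $\sum_{L\ge H}\mathcal K_L$ is then a $C^*$-algebra with $\mathcal K_H$ as an ideal. A subset $G$ of positive measure is regarded as a probability space, with the normalized measure and the trace $\sigma$-fields.

**Lemma 3.1.** (a) *Every set $G_0$ of positive measure contains uniform sets $G$ with $\mu(G_0\setminus G)$ arbitrarily small.*

(b) *If $\Omega$ is uniform and each $E_L1_G$ is bounded away from zero on $G$, then $G$ is uniform.*

**Proof.** Under the bound in (b), the conditional expectations of $G$ are comparable to the operators $1_GE_L1_G$. Extension by zero and compression then prove (b).

For (a), given $L,M$, put $H=L\wedge M$. Let $\kappa(\omega,\omega')$ be the symmetric density of $(E_LE_ME_L)^n$ with respect to $E_H$. After shrinking $G_0$ slightly, we may assume that the $c_j$ are bounded on it. By Egorov's theorem we may also assume that, for all $L,M$,

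$$\int\kappa\,1_{\{\kappa>b\}}\,E_H(\omega,d\omega')\to0\quad\text{uniformly on }G_0\text{ as }b\to\infty .$$

Run through $\Lambda$ cyclically, obtaining $G_{k+1}$ from $G_k$ by deleting $\{0<E_L1_{G_k}<\delta\}$. For fixed $L$ these sets are disjoint, and each deletion costs at most $\delta$ times the measure of the set. So $G=\bigcap G_k$ satisfies $\mu(G_0\setminus G)\le|\Lambda|\delta$, and $E_L1_G\ge\delta$ on $G$ for all $L$.

Let $T$ act on $L_2(G)$ and be dominated by $E_LE_M$. The kernel of $V=(TT^*)^n$ is supported in $G\times G$ and bounded by a multiple of $\kappa$. Truncation and Schur's test give $V\in\mathcal K_H$. Since $E_HE_LE_M=E_H$, we have $\mathcal K_HT\subset\mathcal K_H$. Hence $T=\lim_{t\downarrow0}V(t+V)^{-1}T$ lies in $\mathcal K_H$. □

A set $G$ is *$\eta$-thick* if $E_L1_{G^c}\le\eta$ on $G$ for every $L$. It is *$\eta$-thick above $H$* if this holds for every $L\ge H$. Both properties are preserved by countable unions.

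**Lemma 3.2.** *Let $\Omega$ be uniform and $\eta>0$. There is a $C$ such that every measurable $Y$ is disjoint from an $\eta$-thick set $G$ with $\mu(G^c)\le C\mu(Y)$.*

**Proof.** Put $k=|\Lambda|+1$. Going down $\Lambda$, choose $\eta_P\in(0,\eta]$ and set

$$a_P=k/\eta_P,\qquad s_P=1+4a_P\sum_{M>P}s_M .$$

By (3.1) applied to $E_LE_M$, we can take $\eta_P$ so small that

$$a_L^2\|E_L1_Z\|^2\le\mu(Z)/(4ks_M)\tag{3.2}$$

whenever $L,M>P$, $L\wedge M=P$, $Z\in\Sigma_M$ and $E_P1_Z\le\eta_P$.

Define $Y^0=Y$, $Y^{-1}_L=\emptyset$ and, for $n\ge0$,

$$Y_L^n=\{E_L1_{Y^n}>\eta_L\},\qquad Y^{n+1}=Y\cup\bigcup_LY^n_L .$$

These sets increase with $n$, and the complement $G$ of $\bigcup Y^n$ is $\eta$-thick. Put

$$V_L=\bigcup_n\Big(Y^n_L\setminus\bigcup_{P<L}Y^n_P\Big),\qquad Z_{M,P}=V_M\cap\bigcup_n(Y_M^{n-1}\setminus Y^n_P)\quad(P<M).$$

Then $Y^n\subset Y\cup\bigcup_M(V_M\cap Y_M^{n-1})$, and $Z_{M,P}\in\Sigma_M$. Also $E_P1_{Z_{M,P}}\le\eta_P$. Indeed, conditionally on $\Sigma_P$, the set $Z_{M,P}$ lies in the increasing union of those $Y^n$ whose probability is at most $\eta_P$.

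Consider the $\Sigma_L$-measurable part of $V_L$ which first enters $Y_L^n$ at time $n$. It misses $Y_L^{n-1}$ and every $Y^n_P$ with $P<L$. So the terms $M\le L$ contribute nothing to $E_L1_{Y^n}$ there. It follows that on $V_L$,

$$\eta_L<E_L1_Y+\sum_{M>L}E_L1_{V_M}+\sum_{M\text{ incomparable with }L}E_L1_{Z_{M,L\wedge M}} .$$

At each point one of these terms exceeds $1/a_L$. By the inequalities of Markov and Chebyshev and by (3.2),

$$\mu(V_L)\le a_L\mu(Y)+a_L\sum_{M>L}\mu(V_M)+\sum_M\frac{\mu(V_M)}{4ks_M}.$$

Thus $\xi=\max_L\mu(V_L)/s_L$ satisfies $\xi\le(\max a_L)\mu(Y)+\xi/2$. Since $G^c\subset Y\cup\bigcup V_L$, the lemma follows. □

Suppose now that $\Omega$ is uniform. Let $U$ be the space of $u\in L_2(\mu;\mathbb R^m)$ with each $u_j$ measurable for $\Sigma_j$, and let $\Phi:U\to L_2$ be the restriction of $A'$. Put

$$U_H=\{u\in U:\ u_j=0\text{ unless }\ell(j)\ge H\},\qquad\mathcal N_H=U_H\cap\ker\Phi .$$

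Operators on $U_H$ are extended by zero on its orthogonal complement.

**Lemma 3.3.** *Suppose that $\Phi$ has closed range on $U_L$ for all $L>H$. Then on $U_H$ we have*

$$\mathrm{Id}=B\Phi+K+\sum_{L>H}T_L,\tag{3.3}$$

*where $B\in\mathcal A_H$ and $K\in\mathcal K_H$ have range in $U_H$, and $T_L\in\mathcal A_H$ has range in $\mathcal N_L$.*

**Proof.** We use downward induction, constructing at the same time operators $R_L\in\mathcal K_L$ from $L_2$ to $U_L$ such that $B_L=\sum_{P\ge L}R_P$ satisfies $\Phi B_L\Phi=\Phi$ on $U_L$. Suppose they are given for $L>H$, and put $B=\sum_{L>H}R_L$.

Fix $j$ with $M=\ell(j)\ge H$, and let $\Pi_j\in\mathcal K_M$ be the orthogonal projection onto the $j$th component of $U$. If $M=H$, put $K_j=\Pi_j-B\Phi\Pi_j\in\mathcal K_H$. If $M>H$, put

$$Q_P=\sum_{L>H,\ L\wedge M=P}R_L\Phi\Pi_j\in\mathcal K_P\qquad(H\le P\le M).$$

For $H<P\le M$, the operator $(\mathrm{Id}-B_P\Phi)\Pi_j$ has range in $\mathcal N_P$. Modulo the span of these operators,

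$$\sum_{P\le P'\le M}Q_{P'}=B_P\Phi\Pi_j\equiv\Pi_j\qquad(H<P\le M).$$

Going down from $M$, we get $Q_M\equiv\Pi_j$ and $Q_P\equiv0$ for $H<P<M$. Hence $B\Phi\Pi_j\equiv\Pi_j+Q_H$, and we put $K_j=-Q_H$. Summing over $j$ gives (3.3) with $K=\sum K_j$.

To continue the induction, suppose that $\Phi$ also has closed range on $U_H$. The Moore–Penrose inverse $\Phi^\dagger$ of this restriction lies in $\mathcal A_H$, by the continuous functional calculus. Put $R_H=K\Phi^\dagger\in\mathcal K_H$. By (3.3), $K$ preserves $\mathcal N_H$. Therefore $\Phi(B+R_H)\Phi u=\Phi(B\Phi u+Ku)=\Phi u$ for $u\in U_H$. □

Let $G$ be $\eta$-thick above $H$, with $\eta<\frac12$. Put $G_L=\{E_L1_G>0\}$, so that $E_L1_{G_L\setminus G}\le\eta$ for $L\ge H$. Let $\chi_G$ multiply the $j$th component of $u\in U_H$ by the indicator of $G_{\ell(j)}$. Restriction to $G$ identifies $\chi_GU_H$, up to an equivalent norm, with the space $U_H(G)$ formed on $G$.

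Below, $o(1)$ tends to zero with $\eta$, uniformly in $G$. We have $\|\chi_Gu-1_Gu\|\le\sqrt\eta\,\|\chi_Gu\|$, and so

$$1_G\Phi\chi_Gu=1_G\Phi u,\qquad\|\Phi\chi_Gu\|\le\|1_G\Phi u\|+o(1)\|\chi_Gu\|.\tag{3.4}$$

A member of $\mathcal K_L$, $L\ge H$, commutes with $1_{G_L}$, and so by (3.1) commutes with $1_G$ up to $o(1)$. Hence each fixed $T\in\mathcal A_H$ acting on $U_H$ satisfies

$$\|\chi_GT-T\chi_G\|=o(1).\tag{3.5}$$

**Lemma 3.4.** *Let $\Phi$ have closed range on $U_L$, and let $G$ be $\eta$-thick above $L$, with $\eta$ small enough. Then $\Phi$ has closed range on $U_L(G)$. If $v\in\chi_GU_L$ and $1_G\Phi v=0$, then $v=\chi_Gz$ for some $z\in\mathcal N_L$ with $\|z\|\le2\|v\|$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $\mathcal N_L$. For $v\in\chi_GU_L$, (3.4) gives

$$\|v-\chi_G\Pi v\|\le\|v-\Pi v\|\le C\|\Phi v\|\le C\|1_G\Phi v\|+\tfrac12\|v\| .$$

The step $v\mapsto v-\chi_G\Pi v$ does not change $1_G\Phi v$. Iteration gives $\operatorname{dist}(v,\chi_G\mathcal N_L)\le2C\|1_G\Phi v\|$, which proves the first claim. If $1_G\Phi v=0$, let $z$ be the sum of the successive vectors $\Pi v$. □

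Formula (3.3) gives closed range on each $H$-fibre, but with no uniform constant. We want to delete the fibres where the constant is poor. Restoring thickness afterwards disturbs the other fibres, so we must follow the small singular values as $G$ varies. On each $H$-fibre define the seminorms

$$\rho_G(u)=\|1_G\Phi u\|,\qquad q_G(u)=\operatorname{dist}(\chi_Gu,\chi_G\mathcal N_H)\qquad(u\in U_H).$$

Let $\sigma_k(G)$ be the infimum of $\max\rho_G/q_G$ over the $k$-dimensional subspaces on which $q_G$ is a norm, with $\inf\emptyset=\infty$. These are the min–max singular values of $1_G\Phi$ on $\chi_GU_H\ominus\chi_G\mathcal N_H$. They are $\Sigma_H$-measurable functions.

**Lemma 3.5.** *Under the hypothesis of Lemma 3.3 there are constants $C,D,\eta_0$ with the following properties. Let $G$, $G'$ and $G\cap G'$ be $\eta_0$-thick above $H$. Then a.e. on $G_H\cap G'_H$:*

(a) $\sigma_{D+1}(G)\ge1/C$.

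(b) *If $G'\subset G$ and $\sigma_k(G)<t\le1/(2C)$, then $\sigma_k(G')\le2Ct$.*

(c) *If $\sigma_{k+1}(G\cap G')\ge\delta$, where $0<\delta\le1$, and $\sigma_k(G),\sigma_k(G')<t\le\delta/(4C)$, then $\sigma_k(G\cup G')<C_\delta t$. The constant $C_\delta$ does not depend on $G$, $G'$, $t$ or the fibre.*

**Proof.** We work in one $H$-fibre, where (3.3)–(3.5) and the proof of Lemma 3.4 remain valid. Write $\chi,\chi'$ for $\chi_G,\chi_{G'}$.

(a) The operator $K$ is within $\frac18$ of one with uniformly bounded Hilbert–Schmidt norm. So $\|Kv\|\le\frac14\|v\|$ on a subspace whose codimension is at most a constant $D$. Let $v$ lie in this subspace and in $\chi U_H\ominus\chi\mathcal N_H$. Then $v\perp\mathcal N_H$. Taking the inner product of (3.3) with $v$ and using (3.4), we get

$$\|v\|\le\|B\|\rho_G(v)+(\tfrac14+o(1))\|v\| .$$

This proves (a).

(b) We show that for $G'\subset G$,

$$q_G(u)\le C\big(q_{G'}(u)+\rho_G(u)\big).\tag{3.6}$$

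Put $v=(\chi-\chi')u$. Then $\rho_G(v)\le\rho_G(u)+\|\Phi\|\,\|\chi'u\|$. Since $v$ vanishes on $G'$, (3.1) gives $\|Kv\|=o(1)\|v\|$. By (3.5), $\|\chi'T_Lv\|=o(1)\|v\|$. Lemma 3.4 therefore supplies $z_L\in\mathcal N_L$ with $\chi'z_L=\chi'T_Lv$ and $\|z_L\|=o(1)\|v\|$.

The vector $z=\sum_{L>H}(T_Lv-z_L)$ lies in $\mathcal N_H$. It satisfies $\chi'z=0$ and $v-z=B\Phi v+Kv+\sum z_L$. For small $\eta_0$ we obtain

$$\|\chi(u-z)\|\le\|\chi'u\|+\|v-z\|\le C_1\big(\|\chi'u\|+\rho_G(u)\big)+\tfrac12\|\chi u\| .$$

The step $u\mapsto u-z$ changes neither $\chi'u$ nor $\rho_G(u)$. Iterating it, and then minimizing over $u+\mathcal N_H$, gives (3.6). In particular $q_G\le2Cq_{G'}$ on any subspace where $\rho_G\le tq_G$. This proves (b).

(c) Use double primes for $G''=G\cap G'$, and note that $\chi''=\chi\chi'$. Choose $k$-dimensional spaces $W,W'$ that witness the two upper bounds. By (3.6), $q_{G'}\le2Cq''$ on $W'$. For $u\in W$, let $u'$ be its $q''$-orthogonal projection onto $W'$, and put $e=u-u'$. Then

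$$\rho_{G'}(u')\le2Ct\,q_G(u),\qquad\rho''(e)\le(1+2C)t\,q_G(u).$$

If $q''(e)>0$, testing $\sigma_{k+1}(G'')$ on the span of $W'$ and $e$ gives $\delta\le2Ct+\rho''(e)/q''(e)$. So in every case $q''(e)\le2\rho''(e)/\delta$.

As $W$ is finite dimensional, we can choose $z\in\mathcal N_H$, depending linearly on $u$, with $\|\chi''(e-z)\|\le q''(e)+tq_G(u)$. Put

$$v=\chi u+(1-\chi)(u'+z).$$

Then $\Phi v=\Phi u$ on $G$, and $\Phi v=\Phi u'+\Phi\chi''(e-z)$ on $G'$. Hence $\rho_{G\cup G'}(v)$ is at most a constant times $tq_G(u)/\delta$. Also $q_{G\cup G'}(v)\ge q_G(v)=q_G(u)$. The vectors $v$ thus form the required $k$-dimensional space. □

A countable family of functions is *pointwise finite* if at almost every point only finitely many of them are nonzero.

**Proposition 3.1.** *Every set $G_0$ of positive measure contains uniform sets $G$, with $\mu(G_0\setminus G)$ arbitrarily small, such that $\Phi$ has closed range on every $U_H(G)$. On such a set there are pointwise finite families $\mathcal E_H\subset\mathcal N_H(G)$ such that every element of $\ker\Phi$ has the form*

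$$\sum_H\sum_{e\in\mathcal E_H}v_e\,e,\qquad v_e\text{ measurable for }\Sigma_H.\tag{3.7}$$

**Proof.** Start with Lemma 3.1 and treat the levels in decreasing order. It suffices to consider a uniform $\Omega$ and a level $H$, with closed range at all earlier levels, and to gain closed range at $H$ by deleting an arbitrarily small set. Choose $\eta<\frac14$ so that $2\eta$ is admissible in Lemma 3.5, and in Lemma 3.4 for all earlier levels.

*Step 1: a maximal set.* Let $G(Y)$ be the largest $\eta$-thick set disjoint from $Y$. On $G(Y)_H$, let $\nu_Y$ be the number of $k$ with $\sigma_k(G(Y))=0$. Elsewhere put $\nu_Y=D+1$. By Lemma 3.5, $\nu_Y\le D+1$ and $\nu_Y$ increases with $Y$. Fix $\theta>0$, and write $Y\preceq Y'$ if

$$Y\subset Y',\qquad\mu(Y'\setminus Y)\le\theta\int(\nu_{Y'}-\nu_Y)\,d\mu .$$

By monotonicity of $\nu$, the essential union of a chain is an upper bound for it. So there is a maximal $Y\succeq\emptyset$, and $\mu(Y)\le\theta(D+1)$. Put $G^*=G(Y)$. By Lemma 3.2, its complement is as small as we wish when $\theta$ is small.

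*Step 2: small deletions create no further small singular values.* Let $\mathcal G_s$ consist of the sets $G\subset G^*$ such that $E_L1_{G^*\setminus G}\le s$ on $G$ for all $L\ge H$. This class is closed under countable unions and under intersection with sets of $\Sigma_H$. The intersection of two members lies in $\mathcal G_{2s}$. On $G^*_H$ put

$$\sigma_k^s=\operatorname*{ess\,inf}_{G\in\mathcal G_s}\sigma_k(G),\qquad\nu^s=\#\{k:\sigma^s_k=0\}.$$

For $s\le\eta$ we have $\nu_Y\le\nu^s\le D$, and $\nu^s$ increases with $s$. We claim that $\nu^{s_0}=\nu_Y$ on $G^*_H$, where $s_0=2^{-D-1}\min(\eta,\theta)$.

Suppose not. By the pigeonhole principle there are $s=2^is_0$ with $i<D$, an integer $k$, a number $\delta\in(0,1]$, and a nonnull $\Sigma_H$-measurable set $Z\subset G^*_H$ on which

$$\nu^s=\nu^{2s}=k>\nu_Y,\qquad\sigma^{2s}_{k+1}\ge\delta .$$

For $t>0$, let $\mathcal G(t)$ consist of the $G\in\mathcal G_s$ with $G\subset Z$ and $\sigma_k(G)<t$ a.e. on $Z$. It is nonempty: an essential infimum is the infimum of a countable subfamily, and members of $\mathcal G_s$ can be pasted along a $\Sigma_H$-partition. Let $a(t)$ be the supremum of the measures of its members. This decreases to a limit as $t\downarrow0$.

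Choose $G^n\in\mathcal G(1/n)$ with $\mu(G^n)\ge a(1/n)-1/n$. By Lemma 3.5(c),

$$\mu(G^n\cup G^{n'})\le a(C_\delta/n)\qquad\text{for large }n\text{ and }n'\ge n .$$

So $(G^n)$ is Cauchy in measure. Also $\mu((Z\cap G^*)\setminus G^n)\le s\mu(Z)\le\theta\mu(Z)/2$. After passing to a rapidly converging subsequence,

$$Y'=Y\cup\Big((Z\cap G^*)\setminus\bigcap_nG^n\Big)$$

satisfies $\mu(Y'\setminus Y)\le\theta\mu(Z)$. Since $G(Y')\cap Z$ lies in every $G^n$, Lemma 3.5(b) gives $\nu_{Y'}\ge k\ge\nu_Y+1$ on $Z$. Thus $Y'\succeq Y$ and $Y'\ne Y$, contrary to maximality.

*Step 3: closed range.* By the claim, $\sigma^{s_0}_{\nu_Y+1}>0$ a.e. on $G^*_H$. The set where it is less than $t$ has arbitrarily small measure for small $t$. Apply Lemma 3.2 to this set in the uniform space $G^*$, with parameter $s_0$. We obtain $G\in\mathcal G_{s_0}$ which is $2\eta$-thick in $\Omega$ and almost as large as $G^*$.

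On each fibre in $G_H$, the first $\nu_Y$ values $\sigma_k(G)$ vanish by Lemma 3.5(b), and the next is at least $t$. Hence the spectrum of $|1_G\Phi|$ on $\chi_GU_H$ misses $(0,t)$, and the range is closed. Uniformity and the earlier levels are preserved by Lemmas 3.1(b) and 3.4.

*Step 4: the kernel.* Work on the final set. By (3.3), $V=\mathrm{Id}-K$ maps $\mathcal N_H$ into $\sum_{L>H}\mathcal N_L\subset\mathcal N_H$. Regard $V$ as an operator on $\mathcal N_H$, and let $W$ be the spectral subspace of $VV^*$ for $[0,\frac14]$. Its orthogonal complement lies in the range of $V$, so

$$\mathcal N_H=W+\sum_{L>H}\mathcal N_L .$$

Since $K$ is compact on the fibres, the fibres of $W$ are finite dimensional. Let $\mathcal E_H$ be a measurable field of orthonormal bases of $W$, padded with zeros. Downward induction gives (3.7). □

The induction in the next proof introduces new unknowns, so we allow countably many.

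**Theorem 3.1.** *Let $(\Sigma_L)_{L\in\Lambda}$ be smoothing, and let $(c_j)$ be a countable, pointwise finite family of measurable functions with levels $\ell(j)\in\Lambda$. Then the space of sums $\sum c_jy_j$, with $y_j$ measurable for $\Sigma_{\ell(j)}$, is closed under convergence in measure.*

**Proof.** We use induction on $|\Lambda|$, the empty case being trivial. Let $M$ be maximal in $\Lambda$. Then $\Lambda\setminus\{M\}$ is closed under meets, and its family is smoothing. Let $h_n=\sum c_jy_j^n$ converge to $h$; we may assume that it does so a.e. Number the indices of level $M$ as $1,2,\dots$, and write $c$ and $z^n$ for the corresponding parts of $(c_j)$ and $(y^n_j)$.

Call a sequence $(g^n)$ of $\Sigma_M$-measurable functions *reducible* if

$$g^n=w^n+\sum_ia_iv_i^n ,$$

where:

- the $w^n$ are $\Sigma_M$-measurable and converge in measure;
- the $a_i$ are $\Sigma_M$-measurable, pointwise finite and independent of $n$;
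- $v^n_i$ is measurable for some $\Sigma_{L_i}$ with $L_i<M$.

A pointwise finite linear combination of reducible sequences, with $\Sigma_M$-measurable coefficients, is reducible.

Choose $G_0$, of measure close to $1$, on which all but finitely many $c_j$ vanish, each $y^n_j$ is bounded, and $h_n\to h$ uniformly. The bounds may depend on $j$ and $n$. Apply Proposition 3.1 to this finite system. On the resulting $G$, the vector $y^n$ is the sum of the convergent sequence $\Phi^\dagger h_n$ and an element of the form (3.7).

Take the components of level $M$. Only the terms with $H\le M$ contribute. The resulting identity involves only $\Sigma_M$-measurable functions, so it extends from $G$ to $\{E_M1_G>0\}$, as do convergence in measure and pointwise finiteness. Multiply it by the finite matrix

$$\Gamma=E_M(1_G\,cc^{\mathsf T}).$$

The terms with $H=M$ disappear, because $c\cdot e=0$ on $G$ for $e\in\mathcal E_M$. So each component of $\Gamma z^n$ is reducible. Moreover, $c$ lies in the row space of $\Gamma$ a.e. on $G$. Indeed, the pointwise projection $\Pi$ onto $\ker\Gamma$ satisfies $E_M(1_G|\Pi c|^2)=\operatorname{tr}(\Pi\Gamma\Pi)=0$.

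Letting $\mu(G)\to1$, we obtain countably many finitely supported, $\Sigma_M$-measurable rows $\gamma$ with $\gamma\cdot z^n$ reducible. Their span $V(\omega)$ contains $c(\omega)$ a.e.

Where $V(\omega)$ contains a vector whose last nonzero entry is a $1$ in position $k$, let $\gamma^k(\omega)$ be such a vector. Elsewhere put $\gamma^k=0$. To make this choice measurable, use the shortest initial list of rows that suffices, and the coefficients of least norm. The $\gamma^k(\omega)$ span $V(\omega)$, and each $\gamma^k\cdot z^n$ is reducible. Define recursively

$$\tilde z^n_k=\gamma^k\cdot z^n-\sum_{i<k}\gamma^k_i\,\tilde z^n_i .$$

Then $\gamma^k\cdot\tilde z^n=\gamma^k\cdot z^n$ for every $k$, so $c\cdot\tilde z^n=c\cdot z^n$. Each $\tilde z^n_k$ is reducible, say $\tilde z_k^n=w_k^n+\sum_ia_{ki}v^n_{ki}$ with $w^n_k\to w_k$. Therefore

$$h_n-\sum_kc_kw^n_k=\sum_{\ell(j)\ne M}c_jy^n_j+\sum_{k,i}(c_ka_{ki})v^n_{ki}.$$

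The right side is a pointwise finite system over $\Lambda\setminus\{M\}$. By induction, the limit $h-\sum c_kw_k$ has the same form, with functions $y_j$ and $v_{ki}$. Setting $y_k=w_k+\sum_ia_{ki}v_{ki}$ at level $M$ gives $h=\sum c_jy_j$. □

## 4. Main results

We first show that closedness in measure is all that (CQ) needs. We use the theorem of Bukhvalov and Lozanovskii [6]: a family of convex, norm bounded subsets of $L_1$, each closed under convergence in measure, has a common point if it has the finite intersection property.

**Theorem 4.1.** *Suppose that $p$ is finite, that* (CQ) *holds, and that the range of $A'$ is closed in measure. Then $p=d$ and $d$ is attained. A point $x^*\in F$ is optimal if and only if there is a measurable multiplier $y$ with*

$$A'y\in\partial\varphi(x^*)\ \text{ a.e.},\qquad\int(x-x^*)A'y\,d\mu\ge0\quad\text{for all }x\in F.\tag{4.1}$$

*The range is closed whenever the $\Sigma_j$ belong to a smoothing family.*

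**Proof.** Take $\hat x\in F$ with $\hat x>0$. Call a measurable field of compact intervals $J(\omega)\subset[0,\infty)$ *admissible* if it contains $\hat x$, its endpoints lie in $X$, and $\max_J|\varphi|$ is integrable. Finite unions of admissible fields are admissible.

For $x\in F$, the segment from $x$ to $\hat x$ is admissible, because $\varphi$ is convex and is integrable at both ends and at the midpoint. So is $[\hat x-\delta,\hat x+\delta]$, for a measurable $\delta$ with $0<\delta\le\hat x$ chosen so that $|\varphi-\varphi(\hat x)|\le1$ on this interval.

Let $Q\subset F$ be finite and contain $\hat x$. Let $J$ be admissible and contain $\hat x\pm\delta$ and the members of $Q$. Put $\varphi_J^*(h)=\max_{t\in J}(ht-\varphi(t))$. For $\varepsilon>0$, let $C(Q,J,\varepsilon)$ be the set of $h$ in the range of $A'$ such that

$$\int\big(hx-\varphi^*_J(h)\big)\,d\mu\ge p-\varepsilon\qquad(x\in Q).$$

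This set is convex. It is closed in measure by Fatou's lemma, since the integrand is at most $\varphi(x)$. It is bounded in $L_1(\delta\mu)$, because

$$h\hat x-\varphi_J^*(h)\le\varphi(\hat x)+1-\delta|h| .$$

It is also nonempty. The selections of $J$ form a weakly compact convex subset of $X$, on which $f$ is convex and norm continuous. The minimax theorem gives

$$\sup_{y\text{ bounded}}\ \min_{x\in J}\Big(f(x)-\int(x-\hat x)A'y\,d\mu\Big)=\min_{x\in J\cap F}f(x)\ge p .$$

The inner minimum on the left is $\int(\hat xA'y-\varphi^*_J(A'y))$. For bounded $y$ this is unchanged when $\hat x$ is replaced by another member of $F$.

The sets $C(Q,J,\varepsilon)$ are directed downwards, so they have a common point $h=A'y$. Given $x\in F$, take increasing admissible fields $J_n$ that contain $x$ and $\hat x\pm\delta$ and exhaust $(0,\infty)$ a.e. To construct them, adjoin $[1/n,n]$ on sets of measure at least $1-2^{-n}$ on which the relevant functions are bounded. Monotone convergence gives $\int(hx-\varphi^*(h))\ge p$. Thus $g(y)=p$.

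If $x^*$ is optimal, equality must hold a.e. in $hx^*-\varphi^*(h)\le\varphi(x^*)$. This is the first part of (4.1), and substituting it in $g(y)=p$ gives the second. Conversely, (4.1) implies optimality by the subgradient inequality. The last assertion is Theorem 3.1. □

The next two lemmas connect closedness with the orbits.

**Lemma 4.1.** *If $(\pi_i)$ is tame, then the $\sigma$-fields generated by the $\pi_i$ belong to a smoothing family.*

**Proof.** We may take $\Omega=\mathcal M$ and $\mu$ equivalent to volume. Order the nonempty sets $I$ by reverse inclusion, so that $I\wedge J=I\cup J$. Let $\Sigma_I$ be generated by $\tau_I$. A Borel function that is constant on the fibres of a Borel map is measurable with respect to that map. Hence this family is increasing, and $\Sigma_{\{i\}}$ is generated by $\pi_i$.

For a.e. $\omega$, the measure $E_I(\omega,\cdot)$ is equivalent to volume on the $I$-orbit of $\omega$. It suffices to check this for $\mu=\int\mu_s\,d\beta$. The function $\tau_I$ induces a countable-to-one map on a conull part of $\Theta$, so the conditional measures of $\beta$ are atomic. The plaques that are not atoms of their own conditional measure form a null set, whose saturation is null. So $E_I(\omega,\cdot)$ is a combination, with positive coefficients, of the $\mu_s$ for all plaques in the orbit.

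Fix $I,J$ and let $e$ be the dimension of the orbits in $\mathcal M_{I\cup J}$. Run the Markov chain that applies $E_I$ and $E_J$ alternately. For almost every starting point it almost surely avoids all the exceptional null sets, since $\mu$ is stationary.

We claim that its law after $k$ steps is a countable sum of measures, each absolutely continuous on an analytic submanifold $W$ such that:

- $W$ lies in the $(I\cup J)$-orbit of the starting point;
- $TW$ contains the distribution used at the last step;
- $\dim W\ge\min(k-1,e)$.

This holds for $k=1$. Suppose that the last step used $\Delta_I$. Discard a null subset of $W\cap\mathcal M_J$ and divide the rest into countably many pieces, on each of which the projection to a transversal of the $J$-foliation is a submersion onto a submanifold. Apply the holonomy maps to this image, and take the union of the corresponding plaques. The next law is absolutely continuous on these countably many manifolds. They are tangent to $\Delta_J$ and have dimension $\dim(TW+\Delta_J)$.

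If the dimension does not increase on some piece, then both $\Delta_I$ and $\Delta_J$ are tangent to that piece. So are their brackets, and then $\dim W\ge e$ already. This proves the claim.

After $e+1$ steps, the manifolds $W$ are open subsets of the orbit. The law is then absolutely continuous with respect to $E_{I\cup J}(\omega,\cdot)$, as required. □

**Lemma 4.2.** *Fix $I$ and $i_0\in I$. Suppose that for every measurable $G\subset\mathcal M$ the operator*

$$(A'y)(\omega,i)=1_G(\omega)\big(y_i(\pi_i\omega)-y_{i_0}(\pi_{i_0}\omega)\big),\qquad(\omega,i)\in\mathcal M\times I,\tag{4.2}$$

*has closed range in measure. Then $R$ is smooth off a null set.*

**Proof.** Call two plaques *adjacent* if their images under some $\pi_i$, $i\in I$, intersect. The images then overlap in an open subset of a leaf of the projected foliation. Adjacency generates $R$.

Let $\Theta_k$ consist of the plaques of the first $k$ boxes. On $\Theta_k$ the adjacency graph has bounded degree. To see this, note that the pairs $(\omega,\omega')$ in the closures of two boxes with $\pi_i\omega=\pi_i\omega'$ form a compact set. Near each such pair, a chart of the projected foliation matches the plaques one to one.

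For Borel $V\subset\Theta$, let $R_V$ be the relation generated by adjacency within $V$. Call $V$ *good* if $R_V$ is smooth off a null set. We discard $R$-invariant null sets without further mention.

*Step 1: an increasing union $V=\bigcup V_n$ of good sets is good.* Let $\tau_n$ be a real Borel function on $V$ whose level sets are the $R_{V_n}$-classes and the single points of $V\setminus V_n$. Let $m_n$ be a conditional median of $\tau_n$, with respect to $\beta|_V$, given the $R_V$-invariant sets. Put $g_n=3\operatorname{sign}(\tau_n-m_n)$.

Define $y^n_i=g_n(s)$ on $\pi_i(s)$ for $s\in V_n$, and $y_i^n=0$ elsewhere. This is consistent because $g_n$ is $R_{V_n}$-invariant. Let $G$ be the union of the plaques in $V$. In (4.2), $A'y^n$ vanishes on the plaques of $V_n$, so it tends to zero in measure. By the open mapping theorem for complete metrizable vector spaces, there are $z^n\in\ker A'$ with $y^n-z^n\to0$ in measure.

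On almost every plaque $s\in V$, the functions $z_i^n\circ\pi_i$ agree. The arctangent of their common value is annihilated, as a distribution, by the vector fields tangent to the fibres, and hence by their brackets. So the common value is a constant $g'_n(s)$. Adjacent plaques give the same constant, so $g'_n$ is $R_V$-invariant. Also $g_n-g_n'\to0$ in measure on $V$.

A constant is within $1$ of at most one of $-3,0,3$, and each of the events $g_n=\pm3$ has conditional probability at most $\frac12$. Therefore

$$\beta(\tau_n\ne m_n)\le2\beta(|g_n-g_n'|>1)\to0 .$$

On $\{\tau_n=m_n\}$, the $R_V$-classes are the level sets of $\tau_n$, because $m_n$ is invariant. These sets cover almost all of $V$. Hence $V$ is good.

*Step 2: a good set $V\subset\Theta_k$ with $\beta(\Theta_k\setminus V)>0$ can be enlarged.* Let $\tau$ be a Borel function on $\Theta_k$ whose level sets are the $R_V$-classes and the remaining single points. Let finitely many Borel maps $h_a$ list each plaque and its neighbours in $\Theta_k$.

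The maps $\tau\circ h_a$ are countable-to-one, so they are all injective on some nonnull Borel subset of $\Theta_k\setminus V$. On that subset, join distinct $s,s'$ if $\tau h_a(s)=\tau h_b(s')$ for some $a,b$. This graph has bounded degree, so it has an independent Borel set $Z$ of positive measure.

No two points of $Z$ are adjacent or joined by a path through $V$. So each $R_{V\cup Z}$-class either contains exactly one point of $Z$ or is an $R_V$-class. Thus $V\cup Z$ is good.

By Step 1, $\Theta_k$ has a good subset that is maximal modulo null sets. By Step 2, this subset is $\Theta_k$. Step 1 now shows that $\Theta$ is good. □

**Theorem 4.2.** *Let $\pi_1,\dots,\pi_r$ be real analytic submersions with connected fibres on a connected manifold. The following are equivalent.*

(a) *The family $(\pi_i)$ is tame.*

(b) *For every program over $(\pi_i)$, the range of $A'$ is closed in measure.*

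(c) *For every program over $(\pi_i)$ with $p$ finite that satisfies* (CQ), *we have $p=d$, and $d$ is attained by a measurable multiplier.*

(d) *For every such program and every optimal $x^*$, there is a measurable multiplier with $A'y\in\partial\varphi(x^*)$ a.e.*

**Proof.** Lemma 4.1 and Theorem 3.1 give (a)⇒(b), and Lemma 4.2 gives (b)⇒(a). Theorem 4.1 and the end of its proof give (b)⇒(c)⇒(d).

Assume (d), and let $h$ be a limit in measure of functions $A'y^n$. By truncation and passage to a subsequence, we may suppose that each $y^n$ is bounded and that the convergence is a.e. Choose a measurable $w>0$ for which

$$w\Big(1+\sum_jc_j^2+\sup_n|A'y^n|^2\Big)$$

is integrable. Take $b_j=E(c_jw\mid\Sigma_j)$ and $\varphi(t)=(t-w)^2/(2w)+ht$.

For $x\in F$, the function $(x-w)^2/w$ is integrable. By the Cauchy–Schwarz inequality and dominated convergence,

$$\int h(x-w)\,d\mu=\lim_n\int(x-w)A'y^n\,d\mu=0 .$$

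So $w$ is optimal, $p$ is finite, and (CQ) holds. Since $\partial\varphi(w)=\{h\}$, statement (d) puts $h$ in the range of $A'$. This proves (b). □

## 5. Examples and applications

**Corollary 5.1.** *Let $\mathcal M$ be a connected semialgebraic analytic submanifold of a Euclidean space. Every finite family of semialgebraic analytic submersions on $\mathcal M$ with connected fibres is tame. In particular,* (b)–(d) *of Theorem 4.2 hold for polynomial or rational submersions on $\mathcal M$ with connected fibres.*

**Proof.** Let $O$ be an orbit in $\mathcal M_I$, of dimension $e$. The points joined to a given point of $O$ by chains of length at most $n$ form a semialgebraic subset of $O$. For some $n$ this set has positive $e$-dimensional volume. Its Zariski closure has dimension $e$. It contains $O$, since $O$ is connected and analytic.

To a plaque $s$ assign, for each $k$, the space of polynomials of degree at most $k$ that vanish on $s$. This space is the kernel of the Gram matrix of the monomials in $L_2(\mu_s)$, so the assignment is Borel. By analyticity it depends only on the orbit.

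A variety of dimension $e$ has $\sigma$-finite $e$-dimensional volume, so it contains only countably many of the orbits. The assignment is therefore countable-to-one. Hence $\Theta$ is a countable union of Borel sets that meet each $R$-class at most once, and $R$ is smooth. □

**Corollary 5.2.** *Let $\mathcal M$ be a connected Lie group, let $H_1,\dots,H_r$ be closed connected subgroups, and let $\pi_i:\mathcal M\to\mathcal M/H_i$ be the quotient maps. The statements of Theorem 4.2 hold if and only if every subfamily of the $H_i$ generates a closed subgroup.*

**Proof.** The $I$-orbits are the cosets of the subgroup $H_I$ generated by the $H_i$, $i\in I$. If $H_I$ is closed, the quotient map supplies $\tau_I$.

Conversely, suppose that $\tau_I$ exists. For each $h\in H_I$ we have $\tau_I(\omega h)=\tau_I(\omega)$ for a.e. $\omega$. Translation is continuous in measure, so the same holds for $h\in\overline{H_I}$. By Fubini's theorem, $H_I$ is conull in $\overline{H_I}$, and hence equal to it. □

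**Example 5.1.** On $SO(3)$, prescribe weighted distributions of the images of finitely many unit vectors under a random rotation. The stabilizers are circle groups, and any two distinct ones generate $SO(3)$. So (CQ) yields measurable multipliers. More generally, a family of analytic submersions with connected fibres is tame if, for every pair $i\ne j$, the distribution $\Delta_{\{i,j\}}$ is the whole tangent space at some point. The orbits in $\mathcal M_I$ are then open for $|I|\ge2$, so there are only countably many.

**Example 5.2.** Theorem 3.1 needs no manifold. Let $\mu$ be absolutely continuous with respect to a product measure on a finite product of standard Borel spaces, and let $\Sigma_L$ be generated by the coordinates in $L$. For the product measure, $E_LE_ME_L=E_{L\cap M}$, so the family is smoothing. In particular, the closedness assertion of [13, Theorem 3.1] remains true when equivalence to a product measure is weakened to absolute continuity.

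## 6. Duality without the constraint qualification

As in [5, Section 5], a failure of (CQ) can be repaired by passing to a face of the cone. The appropriate face consists of the $x\ge0$ that vanish off $\Omega_+$.

**Theorem 6.1.** *Suppose that $p$ is finite and that the $\Sigma_j$ belong to a smoothing family, as they do for every program over a tame family. Redefine $\varphi(\omega,t)=+\infty$ for $t>0$ and $\omega\notin\Omega_+$. Then the corresponding dual program has value $p$, and this value is attained by a measurable multiplier. A point $x^*\in F$ is optimal if and only if* (4.1) *holds for some $y$, with the inclusion required only on $\Omega_+$.*

**Proof.** The case $\mu(\Omega_+)=0$ is trivial. Otherwise restrict $\mu$ to $\Omega_+$ and normalize it. The family remains smoothing. The constraints prescribe the integrals of $c_jx$ over the sets of $\Sigma_j$, so they keep their form. The restricted program satisfies (CQ) by Proposition 2.1, and Theorem 4.1 applies. The complement of $\Omega_+$ contributes the same constant, the integral of $\varphi(0)$, to the primal and dual objectives. □

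**Example 6.1.** Under the hypotheses of Theorem 6.1, a solution of least $L_2$ norm, for which $\varphi(t)=t^2/2$, has the form

$$x^*=\Big(\sum_jc_jy_j\Big)_+\,1_{\Omega_+}.$$

For $\varphi(t)=t\log t-t$, the subdifferential at $0$ is empty, and an optimal solution has the form

$$x^*=\exp\Big(\sum_jc_jy_j\Big)\,1_{\Omega_+}.$$

For trivial $\Sigma_j$, the first formula is the one in [10] and [5, (5.6)]. By Corollary 5.1, both formulas hold with $y_j$ a measurable function of $\pi_j$ whenever the $\pi_j$ are polynomial submersions with connected fibres, for arbitrary weights and any absolutely continuous $\mu$.
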